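# Beyond $O(1/t)$: Sharp Convergence Rates of Correlation-Based Client Selection for Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active client selection is meant to speed up federated learning (FL) on heterogeneous data, but its guarantees rarely improve on those of uniform sampling. For a proxy of their correlation-based strategy FedCor, Tang et al. proved an $O(1/t)$ rate, under hypotheses that can hold only if some group of selected clients has exactly the global minimizer. We remove this restriction and improve the rate. On generic smooth, strongly convex problems, with the same update and learning rates, the mean squared error is $O(s_\perp^2/t+1/t^2)$. Here $s_\perp^2$ counts only the mini-batch noise orthogonal to the client gradients at the optimum. When these gradients span the parameter space, the error is $O(1/t^2)$ despite the noise, and a learning rate computed from the loss covariance gives linear convergence. No schedule fixed in advance, including cyclic participation, attains $O(1/t^2)$ under such noise. We prove that both exponents in our bound are optimal. The bound holds for the unchanged proxy with isotropic kernels and an open set of others, and for every kernel after a simple correction. Some condition or correction is necessary, since every non-isotropic kernel makes the unchanged proxy fail on some problem.

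## 1. Introduction

In federated learning, a server trains one model on data that stay with many clients. The standard algorithm, FedAvg [2], contacts a small cohort in each round, lets its members take a few stochastic gradient steps, and averages their models. When the clients hold different distributions, the choice of cohort adds an error of its own to the mini-batch noise. Under uniform sampling, both errors are of order $1/t$ after $t$ rounds on strongly convex problems [3].

FedCor [1] chooses the cohort using a Gaussian Process (GP) model of the clients' loss changes. Its convergence theorem concerns a *proxy strategy*, which takes the clients whose loss changes have the largest covariance with the global loss change. The theorem states that $\mathbb E\|w^t-w^*_{K_t}\|^2=O(1/t)$, where $w^*_K$ minimizes the average loss of cohort $K$. A corollary deduces that $w^t$ tends to the global minimizer $w^*$.

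This rate is the same as for uniform sampling. Moreover, there are finitely many cohorts, so the two conclusions together force $w^*_K=w^*$ for some $K$. The hypotheses, which include a continuity condition on $w^*_{K_t}$ [1, Assumption 7], therefore fail on almost every heterogeneous problem.

Our analysis starts from two observations.

1. Heterogeneity supplies a **restoring force**. Client gradients do not vanish at $w^*$. A strategy that reacts to the current model can use them to correct an arbitrarily small error at constant speed, including an error caused by noise.
2. This force **balances the clients**. It acts only within the span of those gradients. To hold the model still in that span, however, the strategy must use the clients in balanced proportions, which removes the selection bias in the other directions.

A toy example shows the first effect. Let $l_\pm(w)=\frac12\|w\|^2\pm w_1$ on $\mathbb R^2$, and select the client whose gradient is better aligned with the global gradient. One step of size $\eta$ is
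$$w_1\leftarrow w_1-\eta\,(w_1+\operatorname{sign}w_1+\text{noise}),\qquad w_2\leftarrow w_2-\eta\,(w_2+\text{noise}).$$
The second coordinate fluctuates at the usual scale $\sqrt\eta$, while the first stays at scale $\eta$.

This paper makes three contributions.

1. We prove the last-iterate rate $O(s_\perp^2/t+1/t^2)$, without the continuity condition or a bounded-gradient assumption (Theorem 1). Neither the heterogeneity nor the noise inside the span appears in the $1/t$ term.
2. When the span is the whole space, we prove linear convergence with noisy local steps and any cohort size (Theorem 2).
3. We prove that the exponents are optimal, that schedules fixed in advance cannot cancel noise, and that the unchanged proxy converges on all problems exactly when its kernel is isotropic (Theorems 3–5).

## 2. Related Work

Several active selection strategies come with convergence bounds. Those for Power-of-Choice [4], DivFL [5] and determinantal scheduling [6] contain a bias term that need not vanish. Nguyen et al. [7] weight clients by the inner product of local and global gradients and bound the loss decrease per round.

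Faster rates are known for balanced schedules. Cho et al. [8] obtain $\tilde O(1/t^2)$ for cyclic participation with exact gradients, and $\tilde O(\sigma^2/t+1/t^2)$ with local SGD, where $\sigma^2$ is the full mini-batch variance. Malinovsky et al. [9] obtain $\tilde O(1/t^2)$ when each selected client makes a complete pass over its data. SCAFFOLD [10] changes the update by adding control variates, and also retains a $\sigma^2/t$ term. We replace $\sigma^2$ by $s_\perp^2$, which can be zero, and Theorem 3 shows that no schedule fixed in advance can do this. The gain comes from feedback: as in the theorem of [1], the server knows the GP parameters, which those schedules do not use.

Our proofs draw on ideas from outside FL. For losses $\frac12\|w-o_k\|^2$, exact gradients and an isotropic kernel, the proxy is the Frank–Wolfe method, or herding. There an interior optimum is known to give $O(1/t^2)$ or linear rates [11, 12, 13], and Theorem 2 adapts that argument. Iterative machine teaching [14] also obtains linear rates by greedy choice of examples, with a teacher who knows $w^*$. Lemma 4 is a variant of Hajek's drift bound [15], which Law, Walton and Yang [16] developed for stochastic approximation. The separation of sharp and smooth directions parallels the active-manifold analysis of Davis, Drusvyatskiy and Jiang [17]. The additional difficulty here is that biased selection also affects the smooth directions. We handle it with a corrector, in the spirit of perturbed test functions [18].

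## 3. Preliminary

There are $N$ clients with losses $l_k:\mathbb R^d\to\mathbb R$. A *cohort* $K$ is a set of $C$ clients. Put
$$L=\sum_kp_kl_k,\qquad L_K=\frac1C\sum_{k\in K}l_k,\qquad J(w)=[\nabla l_1(w),\dots,\nabla l_N(w)].$$
The weights sum to one and satisfy $0<p_k<1/C$. Uniform weights qualify whenever $C<N$.

In round $t$, the server picks a cohort $K_t$, possibly at random. Its members start at $w_k^{t,0}=w^t$ and take $E$ local steps:
$$w_k^{t,i+1}=w_k^{t,i}-\eta_t\big(\nabla l_k(w_k^{t,i})+\xi_k^{t,i}\big),\qquad w^{t+1}=\frac1C\sum_{k\in K_t}w_k^{t,E}.\tag{1}$$
We write $h_t=E\eta_t$. The following two assumptions hold throughout.

**Assumption 1.** Every $l_k$ is $M$-smooth and $m$-strongly convex. We put $\kappa=M/m$.

**Assumption 2.** Order the noise vectors $\xi_k^{t,i}$ by round, local step and client. Each has norm at most $s$, and has mean zero given everything drawn before it, including $K_t$.

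A uniformly drawn mini-batch from a finite dataset has finitely many equally likely values. For such mini-batches, the variance bound of [1] already implies a bound of this form.

Let $\zeta=\max_k\|\nabla l_k(w^*)\|$. Fix a positive $R\ge\max\{\|w^0-w^*\|,(\zeta+s)/m\}$ and put $G=MR+\zeta+s$.

The GP of [1, Corollary 1] has mean and covariance
$$\mu^t=-\eta_tJ(w^t)^\top\tilde g^t,\qquad \Sigma^t=\frac{\eta_t^2}{C}J(w^t)^\top BB^\top J(w^t).\tag{2}$$
Here $B$ is a constant invertible matrix. The vector $\tilde g^t$ is the $p$-weighted mean of the expected cumulative gradients $\sum_{i<E}\nabla l_k(w_k^{t,i})$ that the clients would produce from $w^t$. We call $BB^\top$ the *kernel*, and call it *isotropic* if it is a multiple of $I$. We use (2) only to define selection strategies, and assume no Gaussianity.

## 4. Methodology

Section 4.1 places the proxy in a class of approximately greedy strategies. Section 4.2 describes the relevant geometry of the clients. Section 4.3 states the convergence results, and Section 4.4 explains their proofs, which are in Appendices A and B.

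### 4.1 Problem Formulation

We consider two strategies, with ties broken arbitrarily.

- The **proxy strategy** of [1] takes the $C$ largest entries of $\Sigma^tp$.
- The **mean-corrected strategy** takes the $C$ largest entries of $\Sigma^tp-\mu^t$. It restores the GP mean, which FedCor sets to zero and which is the dominant term for small $\eta_t$.

Call a symmetric matrix $A\succeq I$ *compatible* if $A\nabla L$ is a gradient field. The identity is always compatible. If $L$ is quadratic, so is every $A\succeq I$ that commutes with its Hessian.

A strategy is *$(A,\varepsilon,\theta)$-greedy* if, in every round,
$$\langle A\nabla L(w^t),\nabla L_{K_t}(w^t)\rangle\ \ge\ \max_K\,\langle A\nabla L(w^t),\nabla L_K(w^t)\rangle-\varepsilon\|w^t-w^*\|-\theta h_t.\tag{3}$$
We put $\chi=\|A\|$ and $D=\chi MG^2+\theta$.

**Lemma 1.** *Let $0<\eta_t\le1/M$.*

*(a) If $\|\lambda BB^\top-A\|\le\varepsilon/(2MG)$ for some $\lambda>0$, the proxy strategy is $(A,\varepsilon,0)$-greedy. If also $\eta_t=\beta/(t+\gamma)$ and the covariance is refreshed only at a fixed interval, the strategy is $(A,\varepsilon,\theta)$-greedy for some $\theta$.*

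*(b) For every $B$, the mean-corrected strategy is $(I,0,\theta)$-greedy with $\theta=G^2(M+2\|B\|^2)$.*

### 4.2 Modeling Heterogeneity with a Subspace

Define
$$V=\operatorname{span}\{\nabla l_1(w^*),\dots,\nabla l_N(w^*)\},\qquad a_K=\nabla L_K(w^*)\in V.$$
Let $P$ and $P_\perp$ be the orthogonal projections onto $V$ and $V^\perp$. Let $s_\perp^2$ bound the conditional expectations of $\|P_\perp\xi_k^{t,i}\|^2$.

The set $Q=\{q\in[0,1/C]^N:\sum_kq_k=1\}$ is the convex hull of the vectors $\mathbf 1_K/C$, and $p$ lies in its relative interior. The matrix $J(w^*)$ sends $p$ to $0$ and maps the zero-sum vectors onto $V$. Hence the convex hull of the $a_K$ contains a ball of $V$ around $0$, of some radius $\rho>0$. If $V=\{0\}$, take $\rho=1$.

**Assumption 3.** If $x\in\mathbb R^N$ satisfies $\sum_kx_k=0$ and $J(w^*)x=0$, then $J(w)x\in V$ for all $w$.

This holds if $V=\mathbb R^d$. It also holds if $\dim V=N-1$, since then only $x=0$ qualifies.

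The assumption is therefore generic for all $N$ and $d$. To see this, add a linear term $\langle o_k,w\rangle$ to each $l_k$. With $\sum_kp_ko_k$ fixed, $w^*$ is fixed and the gradients at $w^*$ range over all tuples of weighted mean zero. By Fubini's theorem, almost every choice of the $o_k$ gives $\dim V=\min\{N-1,d\}$ and $a_K\ne0$ for all $K$.

Assumption 3 also covers label skew, in which each $l_k$ is a convex combination of class losses whose gradients at $w^*$ are affinely independent. In that case every qualifying $x$ satisfies $\sum_kx_kl_k=0$.

### 4.3 Convergence of the Selection Strategies

The learning rates in our main theorem include those of [1].

**Theorem 1.** *Let $A$ be compatible, and let $\eta_t=\beta/(t+\gamma)$ with $\beta>1/(Em)$, $\gamma>0$ and $\eta_0\le1/M$.*

*(i) Every $(A,0,\theta)$-greedy strategy satisfies $\mathbb E\|w^t-w^*\|^2\le2Dh_t/m^2+O(t^{-2})$.*

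*(ii) Under Assumption 3, there is $\varepsilon_0>0$, independent of $\theta$, such that every $(A,\varepsilon_0,\theta)$-greedy strategy satisfies*
$$\mathbb E\|w^t-w^*\|^2\ \le\ \frac{2\chi\kappa\beta}{m}\cdot\frac{s_\perp^2}{C(t+\gamma)}+\frac{\nu}{(t+\gamma)^2}\tag{4}$$
*for all $t$, with $\nu$ independent of $t$. In particular, the error is $O(t^{-2})$ if the local gradients are exact or if $V=\mathbb R^d$.*

By Lemma 1, bound (4) holds for the unchanged proxy on an open set of kernels containing all positive multiples of compatible matrices, even with a periodically refreshed covariance. It holds for the mean-corrected strategy with every kernel. The constants $\varepsilon_0$ and $\nu$ depend on the problem, in particular on $\rho$, and we do not optimize them.

For the next result, put $\omega(w)=\langle\nabla L(w),A\nabla L(w)\rangle^{1/2}$.

**Theorem 2.** *Let $V=\mathbb R^d$, let $A$ be compatible, and let the strategy be $(A,\varepsilon,\theta)$-greedy with $\varepsilon\le m\rho/(4\kappa)$. Fix $\tau\in(0,1]$. At the start of each round, choose $\eta_t$ so that*
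$$\tau\bar h_t\le h_t\le\bar h_t,\qquad\text{where }\ \bar h_t=\frac{\rho\,\omega(w^t)}{8\kappa D}.$$
*Then*
$$\mathbb E\|w^t-w^*\|^2\le\chi\kappa\Big(1-\frac{\tau m\rho^2}{32\kappa^2D}\Big)^t\|w^0-w^*\|^2.\tag{5}$$

Such a learning rate can be read off the covariance. The matrix $\bar\Sigma^t=C\Sigma^t/\eta_t^2$ does not depend on $\eta_t$, and $(p^\top\bar\Sigma^tp)^{1/2}=\|B^\top\nabla L(w^t)\|$ is within constant factors of $\omega(w^t)$. Any sufficiently small fixed positive multiple of it qualifies.

When $V=\mathbb R^d$, arbitrary kernels can also be handled without the GP mean. The **aligned strategy** maximizes the proxy objective $q^\top\Sigma^tp$ over those $q\in Q$ for which $\Sigma^tq$ is a multiple of $\Sigma^tp$. It then draws a cohort with $\Pr(k\in K_t)=Cq_k$.

**Corollary 1.** *For every invertible $B$, the aligned strategy satisfies the conclusion of Theorem 1(i) with $A=I$ and $\theta=0$. If $V=\mathbb R^d$, it also satisfies (4) and (5) with the respective learning rates.*

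### 4.4 Insights into the Analysis

Take $A=I$, and write $w=\pi(w)+v(w)$, where $\pi(w)$ minimizes $L$ on $w+V$.

**(i) Inside $V$.** Some $a_K$ has inner product at least $\rho\|P\nabla L(w)\|$ with the global gradient. Up to lower-order errors, a greedy strategy therefore pushes $v(w^t)$ toward zero at constant speed. Lemma 5 makes this precise.

**(ii) Outside $V$.** Clients have different curvatures, so the selection error in $V^\perp$ is of order $\|w-w^*\|$. This can be larger than the contraction from strong convexity, and it has to be cancelled. Under Assumption 3 it equals $T(w)a_K$ for a linear map $T(w)$. The same vector $a_K$ drives $v(w^t)$, so the error cancels to leading order in the corrected variable $P_\perp w-T(w)v(w)$. That variable follows unbiased SGD, with only the noise in $V^\perp$, up to small perturbations.

## 5. Lower Bounds

The results of this section concern the update (1) and are proved in Appendix C. The first holds on every individual problem.

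**Theorem 3.** *Suppose that for some unit vector $u$, every $\langle u,\xi_k^{t,i}\rangle$ has conditional variance at least $s_0^2>0$. Let the learning rates $\eta_t\in(0,1/M]$ be deterministic. Then $\sum_t\mathbb E\|w^t-w^*\|^2=\infty$ in each of the following cases:*

*(a) $u\perp V$ and the strategy is arbitrary;*

*(b) $u$ is arbitrary and the whole sequence of cohorts is drawn before training.*

In both cases no rate $O(t^{-1-\delta})$ with $\delta>0$ is possible. Part (a) shows that the exponent of the first term in (4) is optimal. Part (b) separates the proxy from uniform, cyclic and reshuffled participation: when $V=\mathbb R^d$, the proxy attains $O(t^{-2})$ under such noise and they do not.

The exponent of the second term in (4) is also optimal.

**Theorem 4.** *Suppose $a_K\neq0$ for every cohort, and let the strategy be arbitrary.*

*(a) With the learning rates of Theorem 1, $\limsup_tt^2\,\mathbb E\|w^t-w^*\|^2>0$.*

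*(b) Let $l_k(w)=\frac12\|w-o_k\|^2$, $s=0$ and $w^0-w^*\notin V$. For any learning rates in $[0,1/2]$, even adaptive ones, $\sum_t\|w^t-w^*\|=\infty$.*

Part (b) also shows that Theorem 2 needs the hypothesis $V=\mathbb R^d$. Finally, the unchanged proxy needs a condition on its kernel.

**Theorem 5.** *Suppose $BB^\top$ is not isotropic. There is a quadratic problem with $N=2$ and $C=E=1$, satisfying Assumptions 1–3, on which the proxy strategy has $\mathbb E\|w^t-w^*\|\not\to0$ for every initial point and all deterministic learning rates in $(0,1/M]$. On this problem, the update under uniform selection has covariance exactly $\eta_t^2BB^\top$, as in the model of [1].*

Together with Theorem 1(i), this shows that the proxy converges on all problems satisfying Assumptions 1 and 2 if and only if its kernel is isotropic.

## 6. Conclusion and Future Work

On generic problems, correlation-based selection removes from the leading error both the client sampling variance and all mini-batch noise in the span of the client gradients. The resulting exponents are optimal, and convergence can be made linear when that span is the whole space.

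Like the theorem of [1], our results concern one-shot selection from the GP parameters (2), here up to the errors allowed in (3). They do not cover FedCor's iterative posterior updates or the cost of learning the GP. We also leave open the sharp dependence of $\nu$ on the problem, and the exact rate when Assumption 3 fails.

## A. Theoretical Analysis

### A.1 Definitions and Basic Estimates

Translate so that $w^*=0$. Let $\mathcal F_t$ be the history at the start of round $t$, and let $\mathbb E_t$ be expectation given $\mathcal F_t$.

For $0\le\eta\le1/M$, the map $w\mapsto w-\eta\nabla l_k(w)$ is $(1-\eta m)$-Lipschitz. A local step from $w$ therefore ends at a point of norm at most $(1-\eta m)\|w\|+\eta(\zeta+s)$. By induction, all local and global iterates have norm at most $R$, and all exact and stochastic gradients at them have norm at most $G$.

In particular $\|w_k^{t,i}-w^t\|\le i\eta_tG$. Averaging over the local steps gives
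$$w^{t+1}=w^t-h_tg_t,\qquad g_t=\nabla L_{K_t}(w^t)+\xi_t+\Delta_t,\qquad\|g_t\|\le G,\qquad\|\Delta_t\|\le\tfrac12MGh_t,\tag{6}$$
where $\xi_t$ is the average of the $CE$ noise vectors of the round. These are martingale differences, so
$$\mathbb E[\xi_t\mid\mathcal F_t,K_t]=0,\qquad\|\xi_t\|\le s,\qquad\mathbb E_t\|P_\perp\xi_t\|^2\le\frac{s_\perp^2}{CE}.\tag{7}$$
We will often use $\|\nabla L_K(w)-a_K\|\le M\|w\|$.

### A.2 Proof of Lemma 1

If every score is perturbed by at most $e$, a maximizer of the perturbed scores is within $2e$ of the true maximum.

(a) By (2), the proxy maximizes $\langle\lambda BB^\top\nabla L(w^t),\nabla L_K(w^t)\rangle$. This differs from the score in (3) by at most $\|\lambda BB^\top-A\|\,M\|w^t\|\,G\le\varepsilon\|w^t\|/2$.

The score is Lipschitz in $w$ on the ball of radius $R$. For bounded $j$ and the stated learning rates, $\|w^t-w^{t-j}\|\le jGh_{t-j}=O(h_t)$. Using $\Sigma^{t-j}$ therefore adds an error $O(h_t)$.

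(b) As in (6), $\|\tilde g^t/E-\nabla L(w^t)\|\le MGh_t/2$. Also $|(\Sigma^tp)_k|\le h_t^2\|B\|^2G^2$. Hence $(\Sigma^tp-\mu^t)_k/h_t$ differs from $\langle\nabla L(w^t),\nabla l_k(w^t)\rangle$ by at most $h_tG^2(M/2+\|B\|^2)$. ∎

### A.3 Progress in One Round

Let $A$ be compatible. Define $\Phi$ by $\nabla\Phi=A\nabla L$ and $\Phi(0)=0$. Put
$$\Lambda=\chi M,\qquad\Gamma_t=\mathbb E_t\langle\nabla\Phi(w^t),\nabla L_{K_t}(w^t)\rangle.$$

**Lemma 2.** *The function $\Phi$ is $m$-strongly convex and $\Lambda$-smooth, and*
$$\langle\nabla\Phi,\nabla L\rangle=\omega^2\ge2m\Phi.\tag{8}$$
*With learning rates at most $1/M$, every $(A,\varepsilon,\theta)$-greedy strategy satisfies*
$$\Gamma_t\ge\omega(w^t)^2-\varepsilon\|w^t\|-\theta h_t,\tag{9}$$
$$\Gamma_t\ge\rho\|P\nabla\Phi(w^t)\|-M\|w^t\|\,\|\nabla\Phi(w^t)\|-\varepsilon\|w^t\|-\theta h_t,\tag{10}$$
*and every strategy satisfies*
$$\mathbb E_t\Phi(w^{t+1})\le\Phi(w^t)-h_t\Gamma_t+\Lambda G^2h_t^2.\tag{11}$$

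*Proof.* Mollify $L$ and $\Phi$ with the same mollifier. The smoothed functions satisfy $\nabla^2\Phi=A\nabla^2L$. This product is symmetric, so its factors commute, and $mA\preceq\nabla^2\Phi\preceq MA$. Passing to the limit gives
$$\tfrac m2\langle x,Ax\rangle\le\Phi(w+x)-\Phi(w)-\langle\nabla\Phi(w),x\rangle\le\tfrac M2\langle x,Ax\rangle.$$
This proves strong convexity and smoothness. Taking $x=-w$ gives
$$\Phi(w)\le\langle A\nabla L(w),w\rangle-\tfrac m2\langle w,Aw\rangle\le\omega(w)^2/(2m),$$
which is (8).

Since $p\in Q$, the vector $\nabla L$ is a convex combination of the $\nabla L_K$, so (3) gives (9). By the definition of $\rho$, some cohort has $\langle\nabla\Phi,a_K\rangle\ge\rho\|P\nabla\Phi\|$, so (3) gives (10). Finally, (11) follows from smoothness, (6), (7) and $\|\nabla\Phi(w^t)\|\le\chi G$. ∎

Appendix B uses greediness only through (9) and (10).

## B. Convergence Analysis

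In Sections B.1–B.3 we have $h_t=b/(t+\gamma)$ with $b=E\beta>1/m$. The letter $c$ denotes constants that may depend on the problem, $A$, $R$, $\beta$ and $\gamma$, but not on $t$, $\varepsilon$, $\theta$ or the parameter $\delta$ below. Constants in $O(\cdot)$ may depend on everything except $t$.

### B.1 Two Lemmas on Sequences

**Lemma 3.** *Let $\phi\ge0$. If $x_t\ge0$ and*
$$x_{t+1}\le\big(1-(m+1/b)h_t\big)x_t+\phi h_t^2+O(h_t^3)$$
*for all large $t$, then $x_t\le\phi h_t/m+O(h_t^2)$.*

*Proof.* Let the last term be at most $\psi h_t^3$. Start at a time after which the recursion holds and the coefficient of $x_t$ is nonnegative. Choose $H\ge\psi/(m-1/b)$ so that $x_t\le\phi h_t/m+Hh_t^2$ at that time. Whenever this bound holds,
$$x_{t+1}\le\frac\phi mh_t(1-h_t/b)+Hh_t^2(1-2h_t/b)\le\frac\phi mh_{t+1}+Hh_{t+1}^2,$$
because $h_{t+1}=h_t/(1+h_t/b)$. The claim follows by induction. ∎

**Lemma 4.** *Let $U_t$ be adapted, with $|U_t|\le H$ and $|U_{t+1}-U_t|\le Hh_t$. Let $\mathcal E_t\in\mathcal F_t$ be events such that $\Pr(\mathcal E_t^c)$ decays exponentially in $t$. Suppose that, for some $\alpha>0$ and all large $t$,*
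$$\mathbb E_t[U_{t+1}-U_t]\le-h_t(\alpha+mU_t)\quad\text{on }\mathcal E_t\cap\{U_t\ge Hh_t\}.$$
*Then $\sup_t\mathbb E\exp(\lambda U_t/h_t)<\infty$ for some $\lambda>0$.*

*Proof.* Put $X_t=U_t/h_t$. The increment
$$X_{t+1}-X_t=\frac{U_{t+1}-U_t}{h_{t+1}}+\frac{U_t}b$$
is bounded in absolute value by a constant $H'$. On the stated event its conditional mean is at most $-\alpha$, since $h_t\ge h_{t+1}$ and $m>1/b$.

Use $e^x\le1+x+x^2$ for $|x|\le1$. For all small $\lambda>0$, we get $\mathbb E_te^{\lambda X_{t+1}}\le(1-\lambda\alpha/2)e^{\lambda X_t}$ on that event. Off the event, either $X_t<H$ or $\mathcal E_t$ fails. Hence, for large $t$,
$$\mathbb Ee^{\lambda X_{t+1}}\le(1-\lambda\alpha/2)\,\mathbb Ee^{\lambda X_t}+e^{\lambda(H+H')}+\Pr(\mathcal E_t^c)\,e^{\lambda(H/h_t+H')}.$$
For small $\lambda$ the last term is bounded, because $1/h_t$ is linear in $t$. The claim follows. ∎

### B.2 The Error Inside $V$

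Define
$$\pi(w)=\arg\min_{w+V}\Phi,\qquad v(w)=w-\pi(w)\in V,\qquad F=\Phi\circ\pi,\qquad\Psi=\Phi-F.$$
Then $\pi(0)=0$ and $\nabla\Phi(\pi(w))\perp V$. For $a\in V$ we have $\pi(w+a)=\pi(w)$ and $v(w+a)=v(w)+a$.

The map $\pi$ is $(\Lambda/m)$-Lipschitz. Indeed, for $y=\pi(w)$ and $y'=\pi(w')$,
$$m\|y-y'\|^2\le\langle\nabla\Phi(y)-\nabla\Phi(y'),y-y'\rangle=\langle\nabla\Phi(y)-\nabla\Phi(y'),w-w'\rangle\le\Lambda\|y-y'\|\|w-w'\|.$$

Convexity of $\Phi$ and the bound $F(w+x)\le\Phi(\pi(w)+x)$ give, respectively, the two sides of
$$0\le F(w+x)-F(w)-\langle\nabla\Phi(\pi(w)),x\rangle\le\tfrac\Lambda2\|x\|^2.\tag{12}$$
Thus $\nabla\Psi(w)=\nabla\Phi(w)-\nabla\Phi(\pi(w))$. Writing $v=v(w)$ and using $\nabla\Phi(\pi(w))\perp v$, we obtain
$$\tfrac m2\|v\|^2\le\Psi(w)\le\tfrac\Lambda2\|v\|^2,\qquad\|\nabla\Psi(w)\|\le\Lambda\|v\|,\qquad\|P\nabla\Phi(w)\|\ge m\|v\|.\tag{13}$$
The last inequality follows from $\langle\nabla\Phi(w),v\rangle\ge m\|v\|^2$.

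Smoothness of $\Phi$, the left side of (12), and (13) give
$$\Psi(w+x)\le\Psi(w)+\langle\nabla\Psi(w),x\rangle+\tfrac\Lambda2\|x\|^2\le\Big(\sqrt{\Psi(w)}+\frac{\Lambda\|x\|}{\sqrt{2m}}\Big)^2.\tag{14}$$
In particular, $\sqrt\Psi$ is Lipschitz.

**Lemma 5.** *For each $\delta\in(0,1)$ there is $\varepsilon_0>0$, independent of $\theta$, such that every $(A,\varepsilon_0,\theta)$-greedy strategy satisfies*
$$\mathbb E\Big[\big(\|v(w^t)\|+\|w^t\|^2-\delta\|w^t\|\big)_+^2\Big]=O(h_t^2).$$

*Proof.* Write $\Psi_t=\Psi(w^t)$ and $\alpha=\frac{\rho m}8\sqrt{2/\Lambda}$. Since $\nabla\Phi(\pi(w))\perp a_K$, every cohort satisfies
$$|\langle\nabla\Phi(\pi(w)),\nabla L_K(w)\rangle|\le c\|w\|^2.$$
Combine this with (6), (7), (10), (13) and (14). For an $(A,\varepsilon_0,\theta)$-greedy strategy we get
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-h_t\big(8\alpha\sqrt{\Psi_t}-c_1\|w^t\|^2-\varepsilon_0\|w^t\|-c_2h_t\big),\tag{15}$$
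where $c_1$ and $c_2$ are independent of $\varepsilon_0$, and only $c_2$ depends on $\theta$.

Choose $\tau>0$ and then $r>0$ so that
$$\tau G\le\alpha,\qquad\tau\sqrt{2/m}\le\delta/2,\qquad r\le\delta/2,\qquad c_1r\le\alpha\tau,\qquad mr\sqrt{\Lambda/2}\le\alpha.$$
Set $\varepsilon_0=\min\{\alpha\tau,\ m^2r^2/(8R)\}$.

*Step 1: localization.* Let $U_t=\Phi(w^t)-mr^2/4$. By (8), (9) and (11),
$$\mathbb E_t[U_{t+1}-U_t]\le-h_t\big(2mU_t+m^2r^2/2-\varepsilon_0R-Dh_t\big).$$
For large $t$ and $U_t\ge0$, this is at most $-h_t(mU_t+m^2r^2/4)$. Apply Lemma 4 with $\mathcal E_t$ the sure event. Since $\|w^t\|>r$ implies $U_t>mr^2/4$, Markov's inequality shows that $\Pr(\|w^t\|>r)$ decays exponentially.

*Step 2: the restoring force.* Now let
$$U_t=\sqrt{\Psi_t}-\tau\|w^t\|,\qquad\mathcal E_t=\{\|w^t\|\le r\}.$$
Take $H\ge c_2/(2\alpha)$ large enough for the boundedness hypotheses of Lemma 4. On $\mathcal E_t\cap\{U_t\ge Hh_t\}$,
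$$c_1\|w^t\|^2+\varepsilon_0\|w^t\|+c_2h_t\le2\alpha(\tau\|w^t\|+Hh_t)\le2\alpha\sqrt{\Psi_t}.$$
On this event, (15) gives $\mathbb E_t\Psi_{t+1}\le\Psi_t-6\alpha h_t\sqrt{\Psi_t}$. Concavity of the square root then gives $\mathbb E_t\sqrt{\Psi_{t+1}}\le\sqrt{\Psi_t}-3\alpha h_t$.

The term $\tau\|w^t\|$ changes by at most $\tau Gh_t\le\alpha h_t$. Also $mU_t\le m\sqrt{\Phi(w^t)}\le\alpha$ on $\mathcal E_t$. So, on the same event,
$$\mathbb E_t[U_{t+1}-U_t]\le-2\alpha h_t\le-h_t(\alpha+mU_t).$$
Lemma 4 yields $\mathbb E[(U_t)_+^2]=O(h_t^2)$.

Finally, by (13) and the choices of $\tau$ and $r$,
$$\|v(w^t)\|\le\tfrac\delta2\|w^t\|+\sqrt{2/m}\,(U_t)_+,\qquad\|w^t\|^2\le\tfrac\delta2\|w^t\|+R^2\mathbf 1_{\mathcal E_t^c}.$$
Adding these bounds proves the lemma. ∎

### B.3 Proof of Theorem 1

**Part (i).** By (8), (9) and (11),
$$\mathbb E\Phi(w^{t+1})\le(1-2mh_t)\,\mathbb E\Phi(w^t)+Dh_t^2.$$
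Apply Lemma 3 and $\|w\|^2\le2\Phi(w)/m$.

**Part (ii).** Let $\delta\in(0,1)$ be small, subject to finitely many restrictions below that involve only constants of type $c$. Take $\varepsilon_0$ from Lemma 5. Put $r_t=h_t/\delta$ and
$$Y_t=\big(\|v(w^t)\|+\|w^t\|^2-\delta\|w^t\|\big)_++r_t.$$
Then $Y_t$ is $\mathcal F_t$-measurable and $\mathbb EY_t^2=O(h_t^2)$.

*Step 1: the selection error outside $V$.* Choose a linear map $S$ from $V$ to the zero-sum vectors of $\mathbb R^N$ such that $J(0)S$ is the identity on $V$. Define
$$T(w)=P_\perp J(w)S:\ V\to V^\perp.$$
This map is Lipschitz in $w$, and $T(0)=0$.

The vector $\mathbf 1_K/C-p-Sa_K$ has zero sum and is annihilated by $J(0)$. Assumption 3 therefore gives
$$P_\perp\nabla L_K(w)=P_\perp\nabla L(w)+T(w)a_K\qquad\text{for all }K\text{ and }w.\tag{16}$$

*Step 2: smoothing $v$.* The map $v$ is Lipschitz but need not be differentiable. Let $\hat v_t(w)=\mathbb E_Z\,v(w+r_tZ)$, where $Z$ is a standard Gaussian vector in $\mathbb R^d$. Uniformly in $w$,
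$$\|\hat v_t-v\|\le cr_t,\qquad\|\hat v_{t+1}-\hat v_t\|\le c(r_t-r_{t+1})\le ch_tr_t.$$
The Jacobian of $\hat v_t$ is bounded by $c$. It equals $\mathbb E_Z[v(w+r_tZ)Z^\top]/r_t$, so it is $(c/r_t)$-Lipschitz. It takes values in $V$ and fixes every $a\in V$, because $\hat v_t(w+a)=\hat v_t(w)+a$.

Let $u_t=\hat v_t(w^t)$, and let $W_t$ be the Jacobian of $\hat v_t$ at $w^t$. By Taylor's formula,
$$\|u_{t+1}-u_t+h_tW_tg_t\|\le c(h_t^2/r_t+h_tr_t).$$
Using (6), $W_ta_{K_t}=a_{K_t}$ and $h_t\le r_t$, we obtain
$$\|u_{t+1}-u_t+h_t(a_{K_t}+W_t\xi_t)\|\le ch_t(\|w^t\|+\delta+r_t).\tag{17}$$
Moreover, both $\|u_t\|$ and $\|u_{t+1}\|$ are at most $\|v(w^t)\|+cr_t$.

*Step 3: the corrected iterate.* Define
$$z_t=P_\perp w^t-T(w^t)u_t,\qquad y_t=\pi(z_t).$$
Then
$$z_{t+1}-z_t=-h_tP_\perp g_t-T(w^t)(u_{t+1}-u_t)-\big(T(w^{t+1})-T(w^t)\big)u_{t+1}.$$
By (6) and (16), the first term contains $-h_tT(w^t)a_{K_t}$. By (17), the second contains $+h_tT(w^t)a_{K_t}$. These cancel. The third term has norm at most $ch_t(\|v(w^t)\|+r_t)$. Since $\|T(w^t)\|\le c\|w^t\|$ and $\|w^t\|\le R$, we get
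$$z_{t+1}=z_t-h_t\big(P_\perp\nabla L(w^t)+\tilde\xi_t+e_t'\big),\qquad\tilde\xi_t=\big(P_\perp-T(w^t)W_t\big)\xi_t,$$
where $\mathbb E_t\tilde\xi_t=0$ and
$$\|e_t'\|\le c\big(\|v(w^t)\|+\|w^t\|^2+\delta\|w^t\|+r_t\big)\le c(\delta\|w^t\|+Y_t).$$

Next, $\pi(w^t)=\pi(P_\perp w^t)$ and $\pi$ is Lipschitz. Therefore
$$\|w^t-y_t\|\le\|v(w^t)\|+c\|T(w^t)u_t\|\le c(\delta\|w^t\|+Y_t).$$
For small $\delta$ this implies $\|w^t\|\le2\|y_t\|+cY_t$. We may thus replace $\nabla L(w^t)$ by $\nabla L(y_t)$ and write
$$z_{t+1}=z_t-h_t\big(P_\perp\nabla L(y_t)+\tilde\xi_t+e_t\big),\qquad\|e_t\|+\|w^t-y_t\|\le c(\delta\|y_t\|+Y_t).\tag{18}$$

*Step 4: contraction.* We have $F(z_t)=\Phi(y_t)\ge\frac m2\|y_t\|^2$. Since $\nabla\Phi(y_t)\perp V$, inequality (8) gives
$$\langle\nabla\Phi(y_t),P_\perp\nabla L(y_t)\rangle=\omega(y_t)^2\ge2mF(z_t).$$
By Young's inequality,
$$|\langle\nabla\Phi(y_t),e_t\rangle|\le c\|y_t\|(\delta\|y_t\|+Y_t)\le c\delta F(z_t)+cY_t^2/\delta.$$
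The step direction in (18) differs from $P_\perp\xi_t$ by at most $c(\|y_t\|+Y_t)$. By (7), its conditional second moment is at most
$$\frac{3s_\perp^2}{2CE}+cF(z_t)+cY_t^2.$$
Inserting these three estimates into (12) gives
$$\mathbb EF(z_{t+1})\le\big(1-(2m-c\delta-ch_t)h_t\big)\,\mathbb EF(z_t)+\frac{3\Lambda s_\perp^2}{4CE}h_t^2+O(h_t^3).$$
Require $c\delta\le(m-1/b)/2$. Then Lemma 3 applies and yields
$$\mathbb EF(z_t)\le\frac{3\Lambda s_\perp^2}{4mC}\,\eta_t+O(h_t^2).$$

Finally, (18) gives $\|w^t\|\le(1+c\delta)\|y_t\|+cY_t$. For small $\delta$,
$$\|w^t\|^2\le\tfrac43\|y_t\|^2+cY_t^2\le\frac8{3m}F(z_t)+cY_t^2.$$
Taking expectations and using $\Lambda/m=\chi\kappa$ proves (4). ∎

### B.4 Proof of Theorem 2

If $\|w^t\|\le R$, then $\omega(w^t)\le\sqrt\chi\,G$. Since $\rho\le G$, this gives $\bar h_t\le1/(8M)$. By induction, the estimates of Section A.1 hold in every round.

Write $\omega=\omega(w^t)$. Since $A\succeq I$, we have $\|\nabla\Phi(w^t)\|\ge\omega\ge m\|w^t\|$. In particular $\varepsilon\|w^t\|\le\rho\omega/(4\kappa)$.

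If $M\|w^t\|\le\rho/2$, apply (10) with $P=I$. Otherwise $\omega\ge\rho/(2\kappa)$, and we apply (9). In both cases
$$\Gamma_t\ge\frac{\rho\omega}{4\kappa}-\theta h_t.$$
Now (11), the bounds on $h_t$, and (8) give
$$\mathbb E_t\Phi(w^{t+1})\le\Phi(w^t)-\frac{\rho\omega h_t}{4\kappa}+Dh_t^2\le\Phi(w^t)-\frac{\tau\rho^2\omega^2}{64\kappa^2D}\le\Big(1-\frac{\tau m\rho^2}{32\kappa^2D}\Big)\Phi(w^t).$$
Iterate, and use $\frac m2\|w\|^2\le\Phi(w)\le\frac\Lambda2\|w\|^2$. ∎

### B.5 Proof of Corollary 1

It suffices to verify (9), and (10) when $V=\mathbb R^d$, with $A=I$ and $\varepsilon=\theta=0$. Both are trivial at $w^t=0$, so assume $w^t\ne0$.

Since $B$ is invertible, $\Sigma^tq=\lambda\Sigma^tp$ is equivalent to $J(w^t)q=\lambda\nabla L(w^t)$. The objective then equals $\lambda\,p^\top\Sigma^tp$, so the strategy maximizes $\lambda$, and $\Gamma_t=\lambda\|\nabla L(w^t)\|^2$. The choice $q=p$ shows that $\lambda\ge1$, which gives (9).

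If $V=\mathbb R^d$, the support function of the convex set $J(w^t)Q$ is at least $\rho-M\|w^t\|$ on the unit sphere. When this number is positive, the set contains the ball of that radius around $0$. Hence $\lambda\|\nabla L(w^t)\|\ge\rho-M\|w^t\|$, which gives (10). ∎

## C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

Suppose that $\sum_t\mathbb E\|w^t\|^2<\infty$, and put $x_t=\langle u,w^t\rangle$. The last noise vector of round $t$ enters $w^{t+1}$ additively, with coefficient $-\eta_t/C$. Therefore $\mathbb Ex_{t+1}^2\ge\eta_t^2s_0^2/C^2$, and so $\sum_th_t^2<\infty$.

By (6),
$$x_{j+1}=x_j-h_j\big(\langle u,a_{K_j}\rangle+\langle u,\xi_j\rangle+e_j\big),\qquad|e_j|\le M\|w^j\|+MGh_j/2.$$
Thus $\sum_j\mathbb Ee_j^2<\infty$. Put $\sigma_0=s_0/\sqrt{CE}$, and fix $t$ with $\sum_{j\ge t}\mathbb Ee_j^2\le\sigma_0^2/4$. For $n>t$, with sums over $t\le j<n$,
$$\Big[x_t-\sum_jh_j\langle u,a_{K_j}\rangle\Big]-\sum_jh_j\langle u,\xi_j\rangle=x_n+\sum_jh_je_j.$$

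The bracket is $\mathcal F_t$-measurable. In case (a) it equals $x_t$, and in case (b) all cohorts are $\mathcal F_0$-measurable. By orthogonality of martingale differences, the left side has $L^2$ norm at least $\sigma_0(\sum_jh_j^2)^{1/2}$.

By the Minkowski and Cauchy–Schwarz inequalities, the right side has $L^2$ norm at most $(\mathbb Ex_n^2)^{1/2}+\frac{\sigma_0}2(\sum_jh_j^2)^{1/2}$. Hence $(\mathbb Ex_n^2)^{1/2}\ge\sigma_0h_t/2>0$ for all $n>t$, contradicting summability. ∎

### C.2 Proof of Theorem 4

Let $a_{\min}=\min_K\|a_K\|>0$.

(a) Condition (6) on $\mathcal F_t$ and $K_t$, take norms, and average. This gives
$$h_ta_{\min}\le\mathbb E\|w^{t+1}\|+(1+Mh_t)\,\mathbb E\|w^t\|+MGh_t^2/2,$$
which is impossible if $\mathbb E\|w^t\|^2=o(t^{-2})$.

(b) Put $\vartheta_t=1-(1-\eta_t)^E\in[0,1)$. The update is $w^{t+1}=(1-\vartheta_t)w^t-\vartheta_ta_{K_t}$, so $\vartheta_ta_{\min}\le\|w^t\|+\|w^{t+1}\|$. If $\sum_t\|w^t\|<\infty$, then $\sum_t\vartheta_t<\infty$. In that case
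$$P_\perp w^t=\prod_{j<t}(1-\vartheta_j)\,P_\perp w^0$$
has a nonzero limit, a contradiction. ∎

### C.3 Proof of Theorem 5

Write $\Omega=BB^\top$. Choose a nonzero vector $a$ that is not an eigenvector of $\Omega$, short enough that $\Omega-aa^\top\succ0$. Since $a$ and $\Omega a$ are linearly independent, there is $y$ with $\langle y,a\rangle=1$ and $\langle y,\Omega a\rangle=-1$. Put
$$H=yy^\top+I-aa^\top/\|a\|^2.$$
Then $H\succ0$ and $Ha=y$.

Take two equally weighted clients with
$$l_\pm(w)=\tfrac12\langle w,Hw\rangle\pm\langle a,w\rangle.$$
Let each noise vector be $(\Omega-aa^\top)^{1/2}$ times a fresh vector of independent uniform signs. Then $w^*=0$ and $\dim V=N-1$, so Assumptions 1–3 hold. Under uniform selection, the update has covariance $\eta_t^2\Omega$.

Put $x_t=\langle\Omega Hw^t,a\rangle$. The proxy selects a client $\sigma_t\in\{\pm1\}$ with $\sigma_tx_t=|x_t|$. Since $\langle\Omega Ha,a\rangle=-1$,
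$$\mathbb E|x_{t+1}|\ge\mathbb E[\sigma_tx_{t+1}]\ge\mathbb E|x_t|+\eta_t\big(1-\|H^2\Omega a\|\,\mathbb E\|w^t\|\big).$$
If $\mathbb E\|w^t\|\to0$, then the nonnegative sequence $\mathbb E|x_t|$ is eventually strictly increasing and also tends to zero. This is impossible. ∎
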